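# Asymptotically Exact Bounds for Randomized Learning of Juntas from Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, with the leading constants, the number of membership queries needed to learn a $d$-Junta on $n$ variables exactly with failure probability $\delta$. If $\delta$ is below an absolute constant and both $d$ and $\delta(n-d)$ tend to infinity, this number is
$$d\log_2 n+(1+o(1))\,2^d\ln(1/\delta),$$
and a polynomial time algorithm attains it. The earlier bounds differed by a factor of up to $\log(d/\delta)$.

The lower bound rests on an inequality for subcubes. When $d$ and $n-d$ are large, every set of $\lambda2^d$ points of $\{0,1\}^n$ misses at least an $e^{-\lambda}-o(1)$ fraction of the subcubes of codimension $d$. Thus no design does asymptotically better than independent uniform points.

**Keywords:** Exact learning, Membership queries, Juntas, Lower bounds, Universal sets, Partial covering arrays

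## 1 Introduction

In exact learning from membership queries [2], a learner evaluates an unknown function at points of its choice and must then identify the function. In applications such as group testing and interaction testing, the function depends on only a few of its $n$ variables. The class of boolean functions with at most $d$ relevant variables is called $d$-Junta. When each query is a costly experiment, one wants to know how many queries a given level of confidence requires, and whether a careful design can beat random queries.

Damaschke [5] shows that deterministic learning of $d$-Junta amounts to constructing an $(n,d)$-universal set. The smallest such set has size between $\Omega(2^d\log n)$ and $O(d2^d\log n)$ [7]. Bshouty and Costa [4] study the randomized problem, which can be much cheaper. In this paper we find how far their bounds for randomized adaptive learning can be improved.

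### 1.1 Results for Adaptive Learning

Let $\delta$ be the failure probability. Bshouty and Costa prove result (1) in Table 1 by counting the functions in the class [4, Theorem 10]. They also give a polynomial time algorithm with $O(d\log d)$ rounds [4, Theorem 13], which is result (2). They point out the factor $\log(1/\delta)$ between the two bounds, and they expect that better lower bounds need a new technique.

**Table 1.** Results for Randomized Adaptive Learning

| | Lower Bound | Upper Bound, time $poly(2^d,n,\log\frac1\delta)$ |
|---|---|---|
| Previous | (1) $\Omega(d\log n+2^d)$ | (2) $O(d\log n+2^d\log\frac d\delta)$ |
| Ours, order | (3) $\Omega(d\log n+2^d\log\min(n,\frac1\delta))$ | (4) $O(d\log n+2^d\log\frac1\delta)$ |
| Ours, constants | (5) $d\log n+(1-o(1))2^d\ln\frac1\delta$ | (6) $d\log n+(1+o(1))2^d\ln\frac1\delta$ |

*Here $\delta\le1/2$. Results (1) and (3) are for $n\ge2d$. Result (5) is for $d\to\infty$ and $\delta(n-d)\to\infty$. Result (6) is for $d\to\infty$ and $\delta\le e^{-25}$.*

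We prove results (3) and (5) for algorithms with unlimited time and any number of rounds. Result (3) shows that the factor $\log(1/\delta)$ is necessary. In particular, the algorithm of [4] is optimal up to a constant factor for $1/poly(n)\le\delta\le1/d$. Result (5) holds even when the target is known to be a single term.

We then give an algorithm that achieves (4) and (6). It removes the term $2^d\log d$ from (2), and it matches (5) in both leading constants. It uses the fact that a counterexample which was hard to find reveals many relevant variables at once. Bao, Gao and Yao [3] use this principle to find the relevant variables of a junta with $O(2^{d/2})$ quantum queries.

### 1.2 Results for Almost Universal Sets

A set of assignments *misses* a term if the term is zero on all of them. A set of $\lambda2^d$ independent uniform assignments misses, on average, about an $e^{-\lambda}$ fraction of the terms with $d$ literals. Our main technical result, Theorem 1, says that asymptotically no set misses fewer.

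Sets that are universal on most $d$-tuples of coordinates are constructed in [6, 9]. The closest earlier bound in the other direction is due to Alon, Sivashankar and Zhu [1, Section 5.2]. They consider the smallest possible fraction of $d$-subsets of $[n]$ that are not shattered by $\lambda2^d$ assignments, in the limit $n\to\infty$. They show that it equals $\beta_d^{-(1+o(1))\lambda}$ as $\lambda\to\infty$, where
$$16=\beta_2\ge\beta_3\ge\cdots\qquad\text{and}\qquad\beta_d>e .$$
Theorem 1 gives $\beta_d\le e^{1+12/d}$, and therefore $\beta_d\to e$.

The bound $16$ comes from a reduction to the case $d=2$. Applied to terms, that argument would give the order of magnitude in (3), but not the constant in (5). We use two steps that appear in [1]: passing to independent columns, and fixing all but a few of the coordinates. The new step is an inequality that uses many columns together (Lemma 2).

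Two other earlier ideas are related to this step. One ingredient of Lemma 2 is a weighted form of the counting of subsets of intersections by Kleitman and Spencer [7]. Also, in the special case where the columns form a linear code, an inequality like ours follows from Lovett's positive correlation lemma for multilinear forms [8]. We assume no linear structure.

## 2 Definitions and Preliminary Results

We write $\log$ for $\log_2$, and we set $0^0=1$. A variable is *relevant* in $f:\{0,1\}^n\to\{0,1\}$ if flipping it changes the value of $f$ on some assignment. We identify variables with their indices in $[n]=\{1,\dots,n\}$.

Let $R(n,d,\delta)$ be the least $Q$ for which there is a randomized adaptive algorithm that, for every $f\in d$-Junta, always asks at most $Q$ queries and outputs $f$ with probability at least $1-\delta$. Clearly $R(n,d,\delta)$ is non-increasing in $\delta$.

A *$d$-term* is a conjunction of $d$ literals on distinct variables. There are $2^d\binom nd$ of them. For $A\subseteq\{0,1\}^n$, let $\mathrm{miss}_d(A)$ be the fraction of $d$-terms that $A$ misses. The set $A$ is *$(n,d)$-universal* if $\mathrm{miss}_d(A)=0$, and $U(n,d)$ is the least size of such a set. A set of $d$ variables is *shattered* by $A$ if $A$ misses no $d$-term on these variables.

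For $I\subseteq[n]$, the *$I$-cell* of an assignment $a$ is the set of assignments that agree with $a$ on $I$. Let $a^I$ be the assignment that agrees with $a$ on $I$ and is zero elsewhere, and let $f_I(x)=f(x^I)$.

We need the usual binary search; see [4, Lemma 11].

**Lemma 1.** *Let $a$ and $b$ lie in the same $J$-cell and have known values $f(a)\ne f(b)$. Then a relevant variable outside $J$ can be found in polynomial time with at most $\lceil\log n\rceil$ queries.*

*Proof.* Flip the coordinates on which $a$ and $b$ differ, one at a time. This gives a path of at most $n$ edges from $a$ to $b$. Bisection finds an edge on which $f$ changes. ∎

## 3 Almost Universal Sets

In this section we bound $\mathrm{miss}_d(A)$ from below for an arbitrary set $A$.

### 3.1 Intersections of Symmetric Random Sets

Let $A$ be a set of size $m$. A random subset $X\subseteq A$ is *symmetric* if $X$ and $A\setminus X$ have the same distribution. The example we need is the set of assignments in $A$ that satisfy a random literal. Let $X_1,X_2,\dots$ be independent copies of a symmetric $X$, and define
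$$W_j=X_1\cap\dots\cap X_j,\qquad G_j(s)=\mathbf E\big[s^{|W_j|}\big]\quad(s\ge0).$$
The function $G_j$ is non-decreasing, and $G_j(0)=\Pr[W_j=\varnothing]$. For $T\subseteq A$, symmetry gives
$$\mu(T):=\Pr[T\subseteq X]=\Pr[T\cap X=\varnothing].$$

The idea is as follows. A set $T$ survives in $W_j$ with probability $\mu(T)^j$. There are not many sets of each size, so a set that survives is unlikely to have $\mu(T)$ much smaller than $2^{-|T|}$. By symmetry, $\mu(T)$ is also the probability that $X_{j+1}$ removes all of $T$. Hence $X_{j+1}$ removes the survivors almost as well as independent fair coins would. The next lemma makes this precise.

**Lemma 2.** *Let $j\ge1$, $0\le t\le1$ and $u=\frac t2-\frac{t(1-t)}{j+1}$. Then*
$$G_j(1-u)^{j+1}\le G_{j+1}(1-t)^{j}\left(1+\frac t{2^{j+1}}\right)^m .$$

*Proof.* Put $s=1-t$. For every fixed $W\subseteq A$,
$$s^{|W\cap X|}=\prod_{a\in W}\big(s+t\cdot\mathbf 1[a\notin X]\big)=\sum_{T\subseteq W}s^{|W\setminus T|}\,t^{|T|}\,\mathbf 1[T\cap X=\varnothing].$$
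Take $W=W_j$ and $X=X_{j+1}$. By independence,
$$\mathbf E\sum_{T\subseteq W_j}s^{|W_j\setminus T|}\,t^{|T|}\,\mu(T)=G_{j+1}(s).\tag{3.1}$$

Put $z=t/2^{j+1}$. With probability one, every $T\subseteq W_j$ has $\mu(T)>0$. Since $\Pr[T\subseteq W_j]=\mu(T)^j$,
$$\mathbf E\sum_{T\subseteq W_j}z^{|T|}\mu(T)^{-j}=\sum_{T:\ \mu(T)>0}z^{|T|}\le(1+z)^m.\tag{3.2}$$

Let $\alpha=j/(j+1)$. Raise the summand of (3.1) to the power $\alpha$, raise the summand of (3.2) to the power $1-\alpha$, and multiply. The powers of $\mu(T)$ cancel, and $t^\alpha z^{1-\alpha}=t/2$. The product is therefore $(s^\alpha)^{|W_j\setminus T|}(t/2)^{|T|}$, and its sum over $T\subseteq W_j$ is $(s^\alpha+t/2)^{|W_j|}$. Hölder's inequality for the measure $\mathbf E\sum_{T\subseteq W_j}$ gives
$$G_j(s^\alpha+t/2)\le G_{j+1}(s)^{\alpha}\,(1+z)^{m(1-\alpha)}.$$

Finally, $s^\alpha\ge(1-t)\big(1+\frac t{j+1}\big)$. For $t<1$ this follows from $(1-t)^{-1/(j+1)}\ge1+\frac t{j+1}$, and for $t=1$ both sides are zero. Hence $s^\alpha+t/2\ge1-u$. The lemma follows from the monotonicity of $G_j$, after raising both sides to the power $j+1$. ∎

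We now iterate this inequality.

**Lemma 3.** *For every symmetric $X$ and every $d\ge2$,*
$$\Pr[W_d=\varnothing]\ge\exp\left(-\Big(1+\frac{12}d\Big)\frac m{2^d}\right).$$

*Proof.* Define $c_1=1$ and $c_{j+1}=\dfrac{4+(j+1)c_j}{2j}$. We prove by induction that
$$G_j(1-t)\ge\exp\left(-\frac m{2^j}\,(t+c_jt^2)\right),\tag{3.3}$$
where $0\le t\le1/2$ if $j=1$, and $0\le t\le1$ if $j\ge2$.

By symmetry $\mathbf E|W_1|=m/2$, so Jensen's inequality gives $G_1(1-t)\ge(1-t)^{m/2}$. Since $-\ln(1-t)\le t+t^2$ for $0\le t\le1/2$, the case $j=1$ follows.

Assume (3.3) for $j$. Let $0\le t\le1$ and let $u$ be as in Lemma 2. Then $0\le u\le t/2\le1/2$, so (3.3) applies to $u$. By Lemma 2,
$$-j\ln G_{j+1}(1-t)\le\frac m{2^{j+1}}\Big(2(j+1)u+t+2(j+1)c_ju^2\Big).$$
We have $2(j+1)u+t=jt+2t^2$ and $2(j+1)c_ju^2\le(j+1)c_jt^2/2$. So the expression in parentheses is at most $j(t+c_{j+1}t^2)$. This proves (3.3) for $j+1$.

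It remains to show that $c_j\le12/j$. The first four values are $1$, $3$, $13/4$ and $17/6$, and they satisfy the bound. If $j\ge4$ and $c_j\le12/j$, then
$$c_{j+1}\le\frac{8j+6}{j^2}\le\frac{12}{j+1},$$
because $4j^2-14j-6\ge0$. Now take $j=d$ and $t=1$ in (3.3). ∎

### 3.2 Lower Bound

We now pass from independent literals to terms.

**Theorem 1.** *Let $2\le\ell\le d\le n$. Every $A\subseteq\{0,1\}^n$ satisfies*
$$\mathrm{miss}_d(A)\ge\exp\left(-\Big(1+\frac{12}\ell\Big)\frac{|A|}{2^d}\right)-\frac{\ell^2}{4(n-d+\ell)} .$$

*Proof.* First let $\ell=d$. Choose literals $y_1,\dots,y_d$ independently and uniformly from the $2n$ literals, and put $X_i=\{a\in A\mid y_i(a)=1\}$. These are independent copies of a symmetric random set. Let $B$ be the event that no $y_i$ is the negation of another. Then $\Pr[\bar B]\le\binom d2/(2n)\le d^2/(4n)$.

If $B$ holds, then $y_1\cdots y_d$ is a term on at most $d$ variables. Extend it to a $d$-term $M$ by adding uniformly random literals on unused variables. Given $B$, the distribution of $M$ is invariant under permuting and negating variables, so it is uniform. If $B$ holds and $W_d=\varnothing$, then $A$ misses $M$. Therefore
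$$\Pr[W_d=\varnothing]\le\mathrm{miss}_d(A)+\frac{d^2}{4n},$$
and Lemma 3 gives the claim.

Now let $\ell<d$. Generate a uniform $d$-term by choosing a uniform $(d-\ell)$-term $M_0$, and then a uniform $\ell$-term on the other $n-d+\ell$ variables. Let $A'$ consist of the assignments in $A$ that satisfy $M_0$, restricted to those other variables. Then
$$\mathrm{miss}_d(A)=\mathbf E[\mathrm{miss}_\ell(A')]\qquad\text{and}\qquad\frac{\mathbf E|A'|}{2^\ell}=\frac{|A|}{2^d}.$$
Apply the first case to $A'$ and use Jensen's inequality. ∎

Recall the constant $\beta_d$ from Section 1.2.

**Corollary 1.**

1. *Fix $\lambda>0$. As $d$ and $n-d$ tend to infinity, the minimum of $\mathrm{miss}_d(A)$ over all $A$ with $|A|\le\lambda2^d$ tends to $e^{-\lambda}$.*
2. *For $d\ge2$ we have $\beta_d\le e^{1+12/d}$. Hence $\lim_{d\to\infty}\beta_d=e$.*
3. *As $d$ and $n-d$ tend to infinity, $U(n,d)\ge(1-o(1))\,2^d\ln(n-d)$.*

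*Proof.* The lower bounds in parts 1 and 3 follow from Theorem 1 with $\ell=\min(d,\lceil\ln(n-d)\rceil)$. For the upper bound in part 1, note that $m$ independent uniform assignments miss a $(1-2^{-d})^m$ fraction of the terms on average.

For part 2, the fraction of $d$-sets that $A$ does not shatter is at least $\mathrm{miss}_d(A)$. Take $\ell=d$ and let $n\to\infty$. The bound $\beta_d\ge e$ is [1, Proposition 5.4]. ∎

**Remark.** The binary alphabet matters here. Let $q\ge4$ be a prime power, let $M$ be a uniform $n\times d$ matrix over $\mathbb F_q$, and let $A=\{Mv\mid v\in\mathbb F_q^d\}$. This is the standard linear construction; see [6]. Any $d$ given rows of $M$ are dependent with probability less than $\sum_{i\ge1}q^{-i}\le1/3$. So some set of at most $q^d$ points misses less than $1/3$ of the subcubes of codimension $d$, while $q^d$ independent points miss about $1/e$ of them.

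## 4 Randomized Adaptive Algorithms

In this section we prove results (3)–(6) of Table 1.

### 4.1 Lower Bound

Suppose the target is a random $d$-term. The learner first has to find an assignment that satisfies it, and Theorem 1 limits how fast this can be done. The learner must also keep enough queries to identify the term afterwards. We show that the two costs add up.

**Theorem 2.** *Let $2\le\ell\le d$ and $0<\delta\le1/2$, and suppose that $\delta(n-d)\ge\ell^3$. Then*
$$R(n,d,\delta)\ge\log\binom nd-\log\frac2\delta+\frac{\ell\ln(1/\delta)-1}{\ell+12}\cdot2^d .$$
*The bound holds even if the target is promised to be a $d$-term.*

*Proof.* Consider an algorithm that asks at most $Q$ queries and fails with probability at most $\delta$ on each of the $N=2^d\binom nd$ terms. By averaging, we can fix its random seed so that it fails on at most $\delta N$ terms. It is then a binary decision tree, which we may cut at depth $Q$. Each leaf is correct for at most one term.

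Let $r=\lfloor\log(\delta N/(2\ell))\rfloor$. Since $\delta N\ge\delta(n-d)\ge2\ell$, we have $r\ge0$. The tree has at least $N/2$ leaves, so $r\le Q$.

Follow the answer $0$ from the root for $Q-r$ steps, or until a leaf is reached. Let $v$ be the node where we stop, and let $A$ be the set of queries asked on the way. Every term that $A$ misses reaches $v$. The subtree of $v$ has at most $2^r$ leaves, so the tree is correct on at most $2^r$ of these terms. Hence
$$\mathrm{miss}_d(A)\le\delta+\frac{2^r}N\le\delta+\frac\delta{2\ell}.$$

By assumption, $\ell^2/(4(n-d+\ell))\le\delta/(4\ell)$. Since $|A|\le Q-r$, Theorem 1 gives
$$\exp\left(-\frac{\ell+12}\ell\cdot\frac{Q-r}{2^d}\right)\le\delta\Big(1+\frac3{4\ell}\Big)\le\delta e^{1/\ell}.$$
Therefore
$$Q\ge r+\frac{\ell\ln(1/\delta)-1}{\ell+12}\cdot2^d.$$
Finally, $2^d\ge2\ell$ implies $r\ge\log\binom nd-\log(2/\delta)$. ∎

This gives result (3).

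**Corollary 2.** *For $n\ge2d$ and $0<\delta\le1/2$,*
$$R(n,d,\delta)=\Omega\big(d\log n+2^d\log\min(n,1/\delta)\big).$$

*Proof.* Let $K=\min(n,1/\delta)$. By [4, Theorem 10], $R(n,d,\delta)=\Omega(d\log n+2^d)$. This suffices if $d=1$ or $K\le2^{10}$.

Otherwise put $\delta'=\max(\delta,8/(n-d))$. Then $1/\delta'\ge K/16$ and $2/\delta'\le n\le\binom nd$. Theorem 2 with $\ell=2$ gives
$$R(n,d,\delta)\ge R(n,d,\delta')\ge\frac{2\ln(K/16)-1}{14}\cdot2^d=\Omega(2^d\log K).$$
Together with the first bound, this proves the claim. ∎

### 4.2 Upper Bound and a Polynomial Time Algorithm

The algorithm is given in Figure 1. It keeps a set $I$ of relevant variables and searches for a counterexample to $f=f_I$. It then extracts as many variables as it can from the counterexample. As a result, only the last few searches can be long.

Two details give the exact constant. The algorithm samples all the $I$-cells equally often. It also corrects its hypothesis at the counterexample immediately, so it can succeed without completing the final truth table.

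> **Figure 1.** Learning $d$-Junta with parameters $\lambda$ and $\tau$.
>
> Start with $I=\varnothing$ and $h=0$, and repeat the following *phase*.
>
> 1. Ask the point $x^I$ of every $I$-cell, skipping the points asked in step 1 of earlier phases. When all are known, set $h\gets f_I$.
> 2. A *sweep* asks one independent uniform point in each $I$-cell. Perform whole sweeps until one contains a point $a$ with $f(a)\ne f_I(a)$. Take the first such $a$, and set $b\gets a^I$ and $J\gets I$.
> 3. Apply Lemma 1 to $a$ and $b$, and add the variable found to $J$. Ask $\tau$ independent uniform points in the $J$-cell of $a$. If one of them has a value different from $f(a)$, call it $b$ and repeat step 3.
> 4. Negate $h$ on the $J$-cell of $a$, and set $I\gets J$.
>
> Halt and output $h$ just before the total number of queries in steps 1 and 2 would exceed $\lambda2^d$.

**Lemma 4.** *Let $\lambda\ge25$ and $f\in d$-Junta. The algorithm in Figure 1 asks at most $\lambda2^d+d\lceil\log n\rceil+d\tau$ queries and fails with probability at most $e^{-\lambda}+d(3/4)^\tau$.*

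*Proof.* Each execution of step 3 finds a new relevant variable, so there are at most $d$ executions. This gives the number of queries.

Let $D$ be the set of relevant variables. If $D=\varnothing$, then $h=f$ from the first query on, so assume $D\ne\varnothing$. We analyze the run without the halting rule. Its *cost* at a given moment is the number of queries made so far in steps 1 and 2, divided by $2^d$. The algorithm succeeds if $h$ becomes equal to $f$ at cost at most $\lambda$ and stays equal to $f$.

With probability one, the phases start with sets
$$\varnothing=I_1\subsetneq I_2\subsetneq\dots\subsetneq I_{p+1}=D .$$
Step 1 of phase $p+1$ sets $h=f$, and $h$ never changes afterwards. Define
$$\eta_i=2^{|I_i|-d},\qquad\eta=\eta_p,\qquad w_i=2^d\Pr_x[f(x)\ne f_{I_i}(x)],$$
where $x$ is uniform. For $i\le p$, the functions $f$ and $f_{I_i}$ are distinct and depend only on $D$. So $w_i$ is a positive integer. Also $\eta\le1/2$ and $\sum_{i\le p}\eta_i\le2\eta$.

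*Good runs.* Call the run *good* if, whenever it reaches step 4, at least $3/4$ of the $J$-cell of $a$ has the value $f(a)$. If this fraction is below $3/4$, the test in step 3 passes with probability at most $(3/4)^\tau$. So the run is good with probability at least $1-d(3/4)^\tau$.

In phase $i$, the function $f_{I_i}$ equals $1-f(a)$ on the whole $J$-cell of $a$. Hence a good run satisfies $w_i\ge3/(4\eta_{i+1})$ for all $i\le p$. For $i<p$ we have $\eta_{i+1}\le1/2$, and $w_i$ is an integer. Therefore
$$w_i\ge2\ \text{ for }i<p,\qquad\qquad\sum_{i<p}\frac1{w_i}\le\frac{8\eta}3 .\tag{4.1}$$

*The cost of the sweeps.* The *record* of the run consists of the last sweep of each of the phases $1,\dots,p$, together with everything done in step 3. It determines $p$, the sets $I_i$, and whether the run is good. Condition on the record of a good run. It is enough to show that the conditional failure probability is at most $e^{-\lambda}$.

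Let $F_i$ be the number of sweeps in phase $i$ that contain no counterexample. Within a phase the sweeps are independent and identically distributed, and the unsuccessful ones do not affect the rest of the run. So, given the record, $F_1,\dots,F_p$ are independent and $\Pr[F_i\ge k]=q_i^k$. Here $q_i$ is the probability that a fresh sweep over the $I_i$-cells is unsuccessful.

In an $I_i$-cell $C$, the fraction of counterexamples is $v_C\eta_i$ for some integer $v_C\ge0$, and $\sum_Cv_C=w_i$. By Bernoulli's inequality,
$$q_i=\prod_C(1-v_C\eta_i)\le(1-\eta_i)^{w_i}\le e^{-w_i\eta_i(1+\eta_i/2)}.$$
Thus the cost $Y_i=\eta_iF_i$ of the unsuccessful sweeps satisfies
$$\Pr[Y_i\ge y]\le e^{-w_i(1+\eta_i/2)y}\qquad\text{for all real }y.\tag{4.2}$$
In particular, $Y_i$ is stochastically dominated by an exponential variable of rate $w_i$. If $w_i\ge2$ and $0\le\theta\le5/4$, this gives
$$\mathbf E\big[e^{\theta Y_i}\big]\le\frac1{1-\theta/w_i}\le e^{2/w_i}.\tag{4.3}$$
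The last step uses $e^{-2x}\le1-5x/4$ on $[0,1/2]$. This holds at both endpoints, and hence throughout by convexity.

The successful sweeps cost $\sum_{i\le p}\eta_i\le2\eta$ in total. The point sets of step 1 are nested, so that step costs $\eta$ in total through phase $p$, and at most $1$ through phase $p+1$. We distinguish two cases.

*Case 1: $w_p\ge2$.* Step 1 of phase $p+1$ ends at cost at most $2+\sum_{i\le p}Y_i$. By (4.1), $\sum_{i\le p}1/w_i\le4/3+1/2=11/6$. Markov's inequality and (4.3) with $\theta=5/4$ give
$$\Pr\Big[\sum_{i\le p}Y_i>\lambda-2\Big]\le\exp\Big(-\frac54(\lambda-2)+\frac{11}3\Big)=\exp\Big(-\lambda-\frac\lambda4+\frac{37}6\Big)\le e^{-\lambda}.$$

*Case 2: $w_p=1$.* Then $\eta_{p+1}\ge3/4$, so $|D|=d$. The functions $f$ and $f_{I_p}$ differ on exactly one $D$-cell, which must be the cell of $a$. Hence $h=f$ already after step 4 of phase $p$, and it stays so. The cost at that moment is at most $3\eta+\sum_{i\le p}Y_i$.

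Put $\theta=1+\eta/2\le5/4$. Apply (4.2) to $Y_p$ with $Y_1,\dots,Y_{p-1}$ fixed, and then use (4.3) and (4.1):
$$\begin{aligned}\Pr\Big[\sum_{i\le p}Y_i>\lambda-3\eta\Big]&\le e^{-\theta(\lambda-3\eta)}\prod_{i<p}\mathbf E\big[e^{\theta Y_i}\big]\\&\le\exp\Big(-\lambda-\eta\Big(\frac\lambda2-\frac{15}4-\frac{16}3\Big)\Big)\le e^{-\lambda}.\end{aligned}$$
This completes the proof. ∎

We now choose the parameters and obtain results (4) and (6).

**Theorem 3.** *Let $1\le d\le n$ and $0<\delta\le1/2$. There is an adaptive algorithm that learns $d$-Junta with failure probability at most $\delta$, runs in time $poly(2^d,n,\log(1/\delta))$, and asks at most*
$$d\log n+2^d\max\Big(25,\ \ln\frac1\delta\Big)+O\Big(d^2+d\ln\frac1\delta\Big)$$
*queries.*

*Proof.* Apply Lemma 4 with
$$\lambda=\max\big(25,\ \ln(1/\delta)+2^{-d}\big),\qquad\tau=\big\lceil4\ln(d2^{d+1}/\delta)\big\rceil .$$
Then $e^{-\lambda}\le\delta(1-2^{-d-1})$ and $d(3/4)^\tau\le de^{-\tau/4}\le\delta2^{-d-1}$, so the failure probability is at most $\delta$. The hypothesis $h$ is always a truth table on at most $d$ variables, which gives the running time. ∎

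Combining the two bounds gives the main result.

**Theorem 4.** *Let $d\ge2$, $0<\delta\le e^{-25}$ and $\delta(n-d)\ge8$. Then*
$$R(n,d,\delta)=d\log n+(1+\varepsilon)\,2^d\ln\frac1\delta,\qquad\text{where}\quad|\varepsilon|=O\left(\frac1d+\frac1{(\delta(n-d))^{1/3}}\right).$$
*The implied constant is absolute. The lower bound holds for all $\delta\le1/2$ with $\delta(n-d)\ge8$.*

*Proof.* Let $L=\ln(1/\delta)$. The upper bound follows from Theorem 3, since $d^2+dL=O(2^dL/d)$.

For the lower bound, apply Theorem 2 with $\ell=\min\big(d,\lfloor(\delta(n-d))^{1/3}\rfloor\big)$. Since $L\ge\ln2$,
$$\frac{\ell L-1}{\ell+12}\ge\Big(1-\frac{14}\ell\Big)L .$$
Moreover $\log\binom nd\ge d\log n-d\log d$, and $d\log d+\log(2/\delta)=O(2^dL/d)$. ∎

## 5 Conclusions and Future Work

For $n\ge2d$ and $1/poly(n)\le\delta\le1/2$, randomized adaptive learning of $d$-Junta takes $\Theta(d\log n+2^d\log(1/\delta))$ queries. Theorem 4 also gives both leading constants when $\delta$ is small and $d$ and $\delta(n-d)$ are large.

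Some lower limit on $\delta$ is necessary, because Damaschke's deterministic algorithm [5] gives $R(n,d,\delta)\le U(n,d)+O(d\log n)$ for every $\delta$. For the same reason, a lower bound of $\Omega(2^d\log(1/\delta))$ at any $\delta=n^{-\omega(1)}$ would prove $U(n,d)=\omega(2^d\log n)$. We do not settle that question.

We did not optimize the constant $e^{-25}$. The formula in Theorem 4 cannot hold for a fixed $\delta>1/e$, since counting the functions in the class shows that $d\log n+(1-o(1))2^d$ queries are needed. It would be interesting to know whether it holds for all fixed $\delta\le1/e$.

Our algorithm uses many rounds, and we do not know how few suffice for the same leading constants. Finally, $\beta_d-e$ is $\Omega(d2^{-d})$ by [1, Proposition 5.5] and $O(1/d)$ by Corollary 1. Its true order remains open.
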